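# When Bounded Additive Noise Is Minimax for Distribution Learning under Range-Restricted Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest support-constrained randomizer adds bounded noise to the private symbol, and the simplest estimator inverts the resulting convolution. We determine when this pair is asymptotically as accurate as the best sequentially interactive protocol with arbitrary reports. The alphabet is the torus $\mathbb Z_K^d$. Inputs within distance $H$ in a given norm must be $(\varepsilon,\delta)$-indistinguishable, and $D$ denotes the size of a protected neighborhood. We fix $d$, the norm and $\varepsilon$, and let $H\to\infty$ with $H\ll K\le\exp(H^{1/4})$ and $\delta\to0$. If $\delta D\to0$, the large-sample minimax squared error is $(1+o(1))\gamma_d(\varepsilon)D/n$ for an explicit constant $\gamma_d(\varepsilon)$. A single noise law attains it, with support radius any fixed factor above $\varepsilon^{-1}H\log(1/\delta)$. In the stated regime, additive noise is asymptotically minimax if and only if $\delta D\to0$. On large tori the noise must also be asymmetric: when $K\ge t^2D^3$, the best symmetric noise of radius $t$ has error of order $\min\{D^2,\delta^{-2}\}/n$. The converse uses the Brunn–Minkowski inequality. The optimal noise is a staircase whose top step carries a biased array with an almost flat spectrum, built by extending a recent construction of ultraflat Littlewood polynomials.

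## I. Introduction

A user who holds a count or a location often wants to report a nearby value of the same kind. Zamani, Sadeghi and Skoglund [1] model this requirement by bounding the support radius and protecting only pairs of inputs within a range $H$. For an invertible circulant channel, they show that the worst-case risk of the inverse estimator is the normalized sum of $|\lambda|^{-2}$ over the nonconstant Fourier eigenvalues $\lambda$. They minimize this sum over sparse randomized response. In their main cyclic example the minimizer has full support, which suggests that local reporting may have a statistical price.

Deciding whether that price is real takes two further optimizations. One is over all bounded noise laws. The other is over all private protocols, including those whose reports have no geometric meaning. This paper compares the two optima for large ranges, in every fixed dimension and norm.

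### A. Positioning and Novelty

Additive noise is a small class of mechanisms. It has as many outputs as inputs and uses no shared randomness. A general protocol can average many likelihood shapes and so spread information evenly over frequencies. One noise law has to carry the right amount of information at almost every frequency by itself. Bounded support makes this harder, since about $t^d$ probabilities must control $K^d$ eigenvalues, and one eigenvalue near zero can dominate the risk.

We show that these restrictions cost nothing to first order when $\delta D\to0$. The restriction that is expensive on large tori is symmetry of the noise, which sparse randomized response shares with the truncated Laplace, Gaussian and staircase laws.

### B. Related Work and Connections to Flat Polynomials

Ye and Barg [2] found the exact large-sample risk under all-pairs local privacy, and Yoon et al. [3] found it under utility-optimized privacy. Acharya et al. [4] obtained the order of the sample complexity when the protected sets are disjoint blocks. Xiang et al. [5] gave mechanisms for metric privacy on grids. These works do not give an exact constant for overlapping ranges.

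Pastore and Gastpar [6] analyzed circulant mechanisms through their eigenvalues. Park, Nam and Lee [7] showed that block designs, including those generated by difference sets, attain the all-pairs optimum at special parameters.

Staircase likelihoods come from [8], [9], and norm-shaped staircases appear in [10]. The use of Fisher information and the van Trees inequality under local privacy follows [11], [12].

Flat polynomials were constructed by Kahane [13] for unimodular coefficients, and up to constant factors by Balister et al. [14] for signs. A recent OpenAI preprint [15] constructs ultraflat polynomials in one variable with coefficients $\pm1$. The proof of our Proposition 3 follows the plan of [15] and its companion manuscripts. The recursive auxiliary polynomial, the balancing of its coefficients, the tapered chirps, the hypergraph packing and the filling of spectral gaps all come from there. We adapt them to unequal coefficient bounds and convex supports in $d$ variables, and give a full proof.

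### C. Contributions

All statements refer to the asymptotic regime (A) of Section II.

1. We find the exact minimax constant when $\delta D\to0$ and attain it with one bounded noise law (Theorem 1).
2. We prove that $\delta D\to0$ is also necessary for additive noise to be minimax. We determine the best additive risk to first order when $\delta^2D$ tends to zero or to infinity (Theorem 2).
3. We determine the order of the best symmetric risk when $K\ge t^2D^3$ (Theorem 3).

## II. Privacy Model and Support Constraints

Let $\mathcal X=\mathbb Z_K^d$, and let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $\mathcal B$. For an integer $H\ge1$ and $\varepsilon>0$, put
$$
\mathcal N=\{h\in\mathbb Z^d:\|h\|\le H\},\qquad D=|\mathcal N|,\qquad q=e^{-\varepsilon}.
$$
Thus $D\sim|\mathcal B|H^d$, where $|\cdot|$ also denotes volume. The *defect* of a channel $M$ is the supremum of $M(A\mid x)-e^\varepsilon M(A\mid x+h)$ over $x\in\mathcal X$, $h\in\mathcal N$ and events $A$. A channel is *private* if its defect is at most $\delta$. For $d=1$ this is the cyclic model of [1].

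Users hold independent samples from a law $\pi$ on $\mathcal X$. In a *protocol*, each user applies one private channel with an arbitrary output space. The channel may depend on public randomness and on earlier reports. The benchmark is
$$
R^*=\liminf_{n\to\infty}\ n\inf_{\text{protocol},\,\hat\pi}\ \sup_\pi\ \mathbb E\|\hat\pi-\pi\|_2^2 .
$$

An *additive channel of radius $t$* reports $Y=X+Z \bmod K$, where $Z\in\mathbb Z^d$ is independent of $X$ and $\|Z\|\le t$. Write $\mathbb T=\mathbb R/\mathbb Z$, $\mathrm e(u)=\exp(2\pi iu)$ and $\hat f(\omega)=\sum_kf(k)\mathrm e(-k\cdot\omega)$. The eigenvalues of the channel matrix $P$ are the values $\lambda(\omega)$ of the transform of the noise law on the grid $\mathcal G=(K^{-1}\mathbb Z/\mathbb Z)^d$. By [1, Theorem 4], whose proof is the same for every $d$, the inverse estimator satisfies
$$
n\sup_\pi\mathbb E\|\hat\pi-\pi\|_2^2=c(P)-K^{-d},\qquad c(P)=K^{-d}\sum_{\omega\in\mathcal G}|\lambda(\omega)|^{-2},\tag{1}
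$$
for every $n$. Singular channels have infinite risk.

Let $R^{\rm add}$ be the infimum of $c(P)-K^{-d}$ over private additive channels of radius $t$. Let $R^{\rm sym}$ be the same infimum when $Z$ and $-Z$ must have the same law. Then $R^*\le R^{\rm add}\le R^{\rm sym}$.

We fix $d$, the norm, $\varepsilon$ and a number $c_0>1$. All limits are along sequences with
$$
H\to\infty,\quad K/H\to\infty,\quad \log K\le H^{1/4},\quad \delta\to0,\quad t\ge c_0\varepsilon^{-1}H\log(1/\delta).\tag{A}
$$
Pure privacy is included as $\delta=0$, $t=\infty$.

**Remark 1.** The radius in (A) is nearly the smallest feasible one. Suppose that a private channel reports within distance $t$ of its input and that $K/(t+H)\to\infty$. Choose $h\in\mathcal N$ with $\|h\|\sim H$, and a linear functional $\phi$ of norm one with $\phi(h)=\|h\|$. Under input $0$, one of the events $\pm\phi(Y)\le0$ has probability at least $1/2$. That event is impossible under input $\pm jh$, where $j=\lfloor t/\|h\|\rfloor+1$. Iterating the privacy inequality gives $1/2\le\delta\sum_{i<j}e^{i\varepsilon}$. Hence $t\ge(1-o(1))\varepsilon^{-1}H\log(1/\delta)$.

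## III. Minimax Spectral Design

The optimal constant is a minimum over one scalar, the radius of the top step of a staircase in units of $H$. Define
$$
S(r)=\sum_{j\ge0}q^j(r+j)^d,\qquad \gamma_d=\gamma_d(\varepsilon)=4q\,\min_{r>0}\frac{S(r)S(r+1)}{r^d}.\tag{2}
$$
The minimum exists because the quotient diverges at both ends. In one dimension it occurs at $r=\sqrt q/(1-q)$, and
$$
\gamma_1=\frac{\coth(\varepsilon/4)}{\sinh^2(\varepsilon/2)}.
$$

**Theorem 1.** *Under (A), if $\delta D\to0$, then*
$$
R^*=(1+o(1))\,\gamma_dD\qquad\text{and}\qquad R^{\rm add}=(1+o(1))\,\gamma_dD .
$$

*Proof.* See Appendix A.1.

A general protocol can spend a larger $\delta$ on occasional truthful reports that are marked as truthful. Additive noise can put an atom at zero, but it cannot mark the report. The next theorem shows exactly when this difference matters.

**Theorem 2.** *Under (A), the following hold.*

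*(a) $R^{\rm add}\asymp\min\{D,\delta^{-2}\}$. More precisely, $R^{\rm add}\sim\gamma_dD$ if $\delta^2D\to0$, and $R^{\rm add}\sim\delta^{-2}$ if $\delta^2D\to\infty$.*

*(b) $R^{\rm add}/R^*\to1$ if and only if $\delta D\to0$.*

*Proof.* See Appendix A.2.

A symmetric law has a real spectrum. If the spectrum mostly keeps one sign, privacy makes it small on average. If both signs are common, many eigenvalues lie close to a zero crossing.

**Theorem 3.** *Under (A), if $K\ge t^2D^3$, then $R^{\rm sym}\asymp\min\{D^2,\delta^{-2}\}$.*

*Proof.* See Appendix A.3.

For example, take $\delta=D^{-2}$, $K=H^{3d+3}$ and the smallest $t$ allowed by (A). Then the best symmetric noise is worse than the best additive noise by a factor of order $D$.

## IV. A Converse for Distribution Estimation

A private likelihood can oscillate rapidly between a lower envelope $l$ and an upper envelope $u$. If its local mean is $m$, its local variance is at most $(u-m)(m-l)$. Privacy forces a geometric tail around every region of oscillation. The following inequality balances the variance gained against the mass spent on that tail.

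**Proposition 1.** *Let $H'>0$, and let $0\le l\le m\le u$ be bounded integrable Borel functions on $\mathbb R^d$ with $qu(x)\le l(x')$ whenever $\|x-x'\|\le H'$. Then*
$$
\Big(\int m\Big)^2\ge\gamma_d\,|H'\mathcal B|\int(u-m)(m-l).
$$

*Proof.* See Appendix A.4.

Approximate privacy constrains likelihoods only on average. After removing spikes and trimming extreme values, Proposition 1 still applies. It gives the first two bounds below.

**Proposition 2.** *Under (A), the following hold.*

*(a) If $\delta D\to0$, then $R^*\ge(1-o(1))\gamma_dD$.*

*(b) If $\delta^2D\to0$, then $R^{\rm add}\ge(1-o(1))\gamma_dD$.*

*(c) For large $H$, every private additive channel has $c(P)\ge\big(\delta+\sqrt{e^\varepsilon/D}\,\big)^{-2}$.*

*Proof.* See Appendix A.5.

## V. Spectrally Flat Noise

Equality in Proposition 1 is attained by a staircase that oscillates between two levels on a central ball and takes the upper level on a fraction $\rho<1/2$ of it. To attain the bound with one noise law, the energy of this oscillation must be spread evenly over frequencies. Because of the inverse square in (1), the set where flatness fails must also be very thin.

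**Proposition 3.** *Let $\Omega\subset\mathbb R^d$ be a convex body, let $\rho,\eta\in(0,1)$, and put $\sigma^2=\rho(1-\rho)|\Omega|$. There are a constant $C$, a finite set $\Sigma\subset\mathbb T$ and, for all large $H$, real arrays $(\varphi_k)$ supported in $|k|_\infty\le CH$ such that:*

*(a) $-\rho-\eta\le\varphi_k\le1-\rho+\eta$ on $H\Omega$, and $\max_{k\notin H\Omega}|\varphi_k|\to0$ as $H\to\infty$;*

*(b) $|\hat\varphi|\le CH^{d/2}$ everywhere, and $|\hat\varphi(\omega)|\ge(1-\eta)\sigma H^{d/2}$ whenever every coordinate of $\omega$ is farther than $1/H$ from $\Sigma$.*

*Proof.* See Appendix A.6.

We place this array on the top step of the staircase. A small random perturbation, drawn once when the channel is designed, then keeps the exceptional eigenvalues away from zero.

**Proposition 4.** *Under (A), there are additive channels of radius $t$ with defect at most $\delta/2$ and $c(P)\le(1+o(1))\gamma_dD$.*

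*Proof.* See Appendix A.7.

## VI. Discussion: Scope of the Results

The upper bounds hold at every sample size, by (1). The lower bound on $R^*$ takes $n\to\infty$ before $H\to\infty$. The condition $\log K\le H^{1/4}$ is used only in Proposition 4, where the noise law depends on $K$, and we make no claim about the infinite lattice. The construction gives no useful bound on how large $H$ must be, so it is not yet a practical design. When $\delta^2D$ tends to a positive constant, we determine $R^{\rm add}$ only up to a constant factor.

## VII. Conclusion

In regime (A) with $\delta D\to0$, reporting a nearby symbol through one fixed noise law has no first-order statistical cost. The optimal law has an isoperimetric envelope and a flat spectrum. Additive noise stops being minimax once $\delta$ is comparable to $1/D$, and on large tori symmetry can square its risk constant.

## Appendix A. Proofs of the Main Results

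Symbols introduced in a subsection are local to it. Constants may depend on $d$, the norm, $\varepsilon$ and $c_0$.

### A.1. Proof of Theorem 1

Combine Proposition 2(a), Proposition 4 and $R^*\le R^{\rm add}$. ∎

### A.2. Proof of Theorem 2

We first show that, for some $c>0$,
$$
R^{\rm add}\le R^{\rm sym}\le(1+o(1))(\delta+c/D)^{-2}.\tag{3}
$$
Call a nonnegative function $f$ on $\mathbb Z^d$ *$q_1$-regular* if $q_1f(k)\le f(k+h)$ for all $k$ and all $h\in\mathcal N$. Suppose that a $q$-regular law has mass $\zeta$ outside the ball of radius $t$. Conditioning it on that ball moves it by $\zeta$ in total variation. The conditioned law therefore gives an additive channel with
$$
\text{defect}\le(1+e^\varepsilon)\zeta.\tag{4}
$$

Fix $q<q_1<q_2<q^{1/c_0}$. By (A), $q_2^{t/H}=o(\delta)$; when $\delta=0$, no conditioning is needed. Let $E$ be the law proportional to $q_1^{\lceil\|k\|/H\rceil}$. The law $E*E$ is symmetric and $q_1$-regular, and its transform is nonnegative. Its mass at zero is of order $1/D$, and its mass outside radius $t$ is $O(q_2^{t/H})$.

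Multiply the mass at zero by $q_1/q$ and renormalize. The new law is $q$-regular, with transform at least $c/D$. After conditioning on $\|k\|\le t$, it has defect $\delta_0=o(\delta)$ and transform at least $c/D-o(\delta)$. Mix it with the point mass at zero, giving that point mass weight $\delta-\delta_0$. The mixture is private and has transform at least $(1-o(1))(\delta+c/D)$. This proves (3).

Part (a) follows from (3), Proposition 4 and Proposition 2(b),(c).

In part (b), sufficiency is Theorem 1. For necessity, pass to a subsequence with $\delta D\to\kappa\in(0,\infty]$. Let each user send a marked truthful report with probability $\delta/2$, and otherwise use the channel $P$ of Proposition 4. This protocol is private.

Write $\mathbf e_x$ for a coordinate row vector. Score a marked report as $2w\mathbf e_X/\delta$, and any other report as $(1-w)\mathbf e_YP^{-1}/(1-\delta/2)$. The score has mean $\pi$ and expected squared norm
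$$
\frac{2w^2}{\delta}+\frac{(1-w)^2c(P)}{1-\delta/2}.
$$
Averaging the scores and optimizing $w$ gives
$$
1/R^*\ge\delta/2+(1-o(1))/(\gamma_dD).
$$
By part (a), $\liminf R^{\rm add}/R^*\ge1+\kappa\gamma_d/2$ if $\kappa<\infty$. If $\kappa=\infty$, the ratio is at least a constant times $\min\{\delta D,1/\delta\}$, which diverges. ∎

### A.3. Proof of Theorem 3

The upper bound is (3). For the lower bound, take a private nonsingular channel with symmetric noise. Its eigenvalues are real. Let $\mu\le1/2$ be the fraction that have the less common sign.

The mean eigenvalue is $\Pr(Z\equiv0)$, which is at most $\delta+e^\varepsilon/D$ by (7) below. Since $|\lambda|\le1$, the mean of $|\lambda|$ is at most $\delta+e^\varepsilon/D+2\mu$. Jensen's inequality gives
$$
c(P)\ge(\delta+e^\varepsilon/D+2\mu)^{-2}.
$$
This suffices when $\mu\le1/D$.

Suppose that $\mu>1/D$. At two independent uniform points of $\mathcal G$, the signs differ with probability $2\mu(1-\mu)\ge\mu$. Pass from one point to the other by replacing one coordinate at a time. It follows that, in some coordinate direction, at least $(\mu/d)K^{d-1}$ grid lines contain both signs.

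Adjacent eigenvalues differ by $O(t/K)$, so each of these lines contains an eigenvalue of modulus $O(t/K)$. Hence $c(P)\ge c\mu K/t^2\ge cD^2$ for some $c>0$. ∎

### A.4. Proof of Proposition 1

Normalize volume so that $|H'\mathcal B|=1$. Write $m=(1-\rho)l+\rho u$ with a Borel function $\rho$ taking values in $[0,1]$. The claim becomes
$$
\int\big((1-\rho)l+\rho u\big)\ge\sqrt{\gamma_d}\,\big\|\sqrt{\rho(1-\rho)}\,(u-l)\big\|_2 .\tag{5}
$$
For fixed $\rho$, the left side is linear in $(l,u)$ and the right side is a seminorm.

**Reduction to staircases.** For $s\in[q,1]$, put $T_s(w)=\sum_{j\in\mathbb Z}q^j\mathbf 1\{w>sq^j\}$. This map is nondecreasing and satisfies
$$
T_s(qw)=qT_s(w),\qquad \int_q^1T_s(w)\,ds=w.
$$
Each pair $(T_sl,T_su)$ therefore satisfies the hypothesis. By Minkowski's inequality, it suffices to prove (5) for these pairs. Unless $u\equiv0$, the hypothesis makes $l$ positive everywhere. After scaling, we may thus assume that $l$ and $u$ take values in $\{1,q,q^2,\dots\}$ and that $u$ attains the value $1$.

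**Growth of level sets.** Put $U_j=\{u\ge q^j\}$, $L_j=\{l\ge q^j\}$ and $b_j=|U_j\setminus L_j|$. On $U_j\setminus L_j$ we have $u=q^j$ and $l=q^{j+1}$. Outside these sets, $u=l$. Let $\rho_j$ be the mean of $\rho$ on $U_j\setminus L_j$, with $\rho_j=0$ if $b_j=0$. By concavity,
$$
\int(u-m)(m-l)\le V:=\sum_j\kappa_jb_j,\qquad \kappa_j=(1-q)^2q^{2j}\rho_j(1-\rho_j).
$$

The set $L_{j+1}$ contains $U_j+H'\mathcal B$, and $U_j$ is nonempty. The Brunn–Minkowski inequality and induction give $|L_j|\ge v_j(b)$, where
$$
v_0=0,\qquad v_{j+1}=\big((v_j+b_j)^{1/d}+1\big)^d.
$$
Consequently
$$
\int m\ge\Psi(b):=(1-q)\sum_{j\ge0}q^j\big(v_j(b)+\rho_jb_j\big).
$$

**One level is enough.** The function $(v^{1/d}+1)^d$ is increasing and concave. With the $\rho_j$ held fixed, $\Psi$ is therefore nondecreasing and concave on nonnegative sequences.

Assume $V>0$. The sequence $b$ dominates the convex combination of the sequences $(V/\kappa_i)\mathbf e_i$, over $i$ with $\kappa_i>0$, with weights $\kappa_ib_i/V$. By Jensen's inequality, it suffices to bound $\Psi$ from below at each of these sequences.

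Write $V/\kappa_i=r^d$. At $r^d\mathbf e_i$ we have $v_{i+j}\ge(r+j)^d$ for $j\ge1$. Since $S(r)=r^d+qS(r+1)$,
$$
\Psi(r^d\mathbf e_i)\ge(1-q)q^i\big[\rho_iS(r)+(1-\rho_i)qS(r+1)\big].\tag{6}
$$
By the arithmetic–geometric mean inequality, the square of the right side is at least $4q\kappa_iS(r)S(r+1)\ge\gamma_d\kappa_ir^d=\gamma_dV$. ∎

### A.5. Proof of Proposition 2

For large $H$, the elements of $\mathcal N$ are distinct modulo $K$. For a probability vector $f$ on $\mathcal X$, define
$$
\Delta(f)=\frac1D\sum_{h\in\mathcal N}\sum_x[f(x)-e^\varepsilon f(x+h)]_+,\qquad f_1(x)=\min\Big\{f(x),\ \frac{e^\varepsilon}D\sum_{h\in\mathcal N}f(x+h)\Big\}.
$$
Convexity gives $\|f-f_1\|_1\le\Delta(f)\le1$. Also $f_1\le e^\varepsilon/D$. Hence
$$
\|f\|_\infty\le\Delta(f)+e^\varepsilon/D,\qquad\|f\|_2\le\Delta(f)+\sqrt{e^\varepsilon/D}.\tag{7}
$$
Each row or column $f$ of a private additive channel has $\Delta(f)\le\delta$. Jensen's inequality and Parseval's identity give $c(P)\ge\|f\|_2^{-2}$, which proves (c).

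Fix a small $\eta>0$, and partition $\mathcal X$ by a grid into cells with sides between $\eta H$ and $2\eta H$. Let $\Pi$ be the orthogonal projection that subtracts the mean on each cell. Its rank is $(1-o(1))K^d$.

**Lemma 1.** *If $\delta_1\to0$, then uniformly over probability vectors with $\Delta(f)\le\delta_1$,*
$$
\|\Pi f\|_2\le\Delta(f)+\frac{1+O(\sqrt\eta)+o(1)}{\sqrt{\gamma_dD}}.
$$

*Proof.* It suffices to bound $\|\Pi f_1\|_2$ by the second term.

**Trimming.** On a cell $Q$, we have $\max_Qf_1\le e^\varepsilon f(Q+\mathcal N)/D$. For each $x$, the cells with $x\in Q+\mathcal N$ have total size $O(D)$. Thus $\sum_Q|Q|\max_Qf_1=O(1)$, uniformly in $\eta$.

Let $l_Q$ and $u_Q$ be the $\lceil\eta|Q|\rceil$-th smallest and largest values of $f_1$ on $Q$. Clip $f_1$ to $[l_Q,u_Q]$ to obtain $f_2$, and let $m_Q$ be the mean of $f_2$ on $Q$. Then $\|f_1-f_2\|_1=O(\eta)$ and $\|f_1-f_2\|_2^2=O(\eta/D)$. Moreover,
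$$
\|\Pi f_2\|_2^2\le\sum_Q|Q|(u_Q-m_Q)(m_Q-l_Q),\qquad\sum_Q|Q|m_Q\le1+O(\eta).\tag{8}
$$

**Violations are small.** Call two cells *close* if every point of one is within distance $H$ of every point of the other. For small $\eta$, equal or adjacent cells are close. Let $z_{Q'}$ be the maximum of $[qu_Q-l_{Q'}]_+$ over cells $Q$ close to $Q'$. By the choice of quantiles,
$$
\eta^2\sum_{Q,Q'\text{ close}}|Q||Q'|[qu_Q-l_{Q'}]_+\le\sum_{h\in\mathcal N}\sum_x[qf_1(x)-f_1(x+h)]_+\le2D\Delta(f).
$$
Since $|Q|\ge(\eta H)^d$, we get $\sum_Q|Q|z_Q=o(1)$.

**Unfolding the torus.** In each coordinate, averaging gives a cell boundary for which the cells within distance $O(H)$ satisfy $\sum|Q|u_Q=O_\eta(H/K)$. Cut the torus along these $d$ boundaries. Regard its cells as half-open boxes in $\mathbb R^d$, continue the grid periodically, and put $l=m=u=0$ on all new cells. Recompute closeness and $z$ in $\mathbb R^d$. New violations involve only cells near the cuts, so still $\sum_Q|Q|z_Q=o(1)$.

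**Repair.** Let $\operatorname{dist}$ be the distance in the graph of close cells, and set
$$
r_Q=(1-\sqrt q)^{-1}\sum_{Q''}q^{\operatorname{dist}(Q,Q'')/2}z_{Q''}.
$$
A ball of radius $j\ge1$ in this graph has $O_\eta(j^d)$ cells, so $\sum_Q|Q|r_Q=o(1)$. For close cells $Q,Q'$, we have $qr_Q\le\sqrt q\,r_{Q'}$ and $z_{Q'}\le(1-\sqrt q)r_{Q'}$. Therefore
$$
q(u_Q+r_Q)\le l_{Q'}+r_{Q'}.
$$
Points at distance at most $H'=(1-O(\eta))H$ lie in close cells. Proposition 1, applied to $(l+r,m+r,u+r)$, now bounds the first sum in (8) by $(1+O(\eta)+o(1))/(\gamma_dD)$. ∎

**Part (b).** We have $\operatorname{tr}\Pi\le\|\Pi P\|_F\|P^{-1}\|_F$ and $\|P^{-1}\|_F^2=K^dc(P)$. Apply Lemma 1 to each column of $P$, use $\delta=o(D^{-1/2})$, and let $\eta\to0$.

**Part (a).** For any private channel, let $\nu$ be the output law under a uniform input, and let $f_y$ be the posterior. Then $M(dy\mid x)=K^df_y(x)\nu(dy)$. Averaging the privacy constraints gives $\int\Delta(f_y)\,d\nu\le\delta$.

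The outputs with $\Delta(f_y)>\sqrt\delta$ have $\nu$-mass at most $\sqrt\delta$. Use (7) on them and Lemma 1 on the others. This gives, uniformly over private channels,
$$
\int\|\Pi f_y\|_2^2\,d\nu\le\frac{1+O(\sqrt\eta)+o(1)}{\gamma_dD}+O(\delta)=:J.
$$

Consider the laws $\pi=K^{-d}\mathbf 1+\vartheta$, with $\vartheta$ in the range of $\Pi$ and $\|\vartheta\|_\infty\le\eta K^{-d}$. The trace of the Fisher information about $\vartheta$ in one report is
$$
\int\frac{K^d\|\Pi f_y\|_2^2}{\langle\pi,f_y\rangle}\,d\nu\le\frac{K^{2d}J}{1-\eta}.
$$
This holds conditionally on every history and every value of the public randomness. By the chain rule, the trace for a whole protocol is at most $n$ times this bound.

Take a smooth prior compactly supported in this parameter set, with finite information trace $I_0$ independent of $n$. The multivariate van Trees inequality [12] bounds the Bayes risk of every estimator from below by
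$$
\frac{(\operatorname{rank}\Pi)^2}{nK^{2d}J/(1-\eta)+I_0}.
$$
Multiply by $n$ and let $n\to\infty$. Then let $H\to\infty$, using $\delta D\to0$, and finally let $\eta\to0$. ∎

### A.6. Proof of Proposition 3

We use three lemmas. The first two adapt constructions from [15], and the third extends its interval packing lemma to cubes.

Let $0<b<1/2$. Let $\chi:\mathbb R\to[0,1]$ be even and continuous, smooth and positive on $(-b,b)$, and zero elsewhere. The number $\Lambda=\int\chi^2$ can be made arbitrarily close to $1$. Let $g$ be even with $g''=\chi^2$. On $J=(-\Lambda/2,\Lambda/2)$, define $\psi$ by $\psi(g'(y))=yg'(y)-g(y)$ for $|y|<b$. At the point $g'(y)$ we have $\psi'=y$ and $\psi''=\chi(y)^{-2}$.

For real $\beta\ne0$, put
$$
I_\beta(y)=\mathrm e\big(\tfrac{\operatorname{sgn}\beta}8\big)|\beta|^{1/2}\int_J\mathrm e\big(\beta(\xi y-\psi(\xi))\big)\,d\xi,
$$
$$
G_\beta(y)=\mathrm e\big(\tfrac{\operatorname{sgn}\beta}8\big)|\beta|^{-1/2}\sum_{\nu\in\mathbb Z\cap\beta J}\mathrm e\big(\nu y-\beta\psi(\nu/\beta)\big).
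$$
Changing the sign of $\beta$ conjugates both functions.

**Lemma 2.** *As $|\beta|\to\infty$, $I_\beta(y)=\chi(y)\mathrm e(\beta g(y))+o(1)$ uniformly on $\mathbb R$. The same holds for $G_\beta$ uniformly on $[-1/2,1/2]$.*

*Proof.* Fix $\tau>0$. Choose a smooth cutoff $\kappa$, compactly supported in $J$, that equals $1$ except on two end intervals. Arrange that $\kappa$ is monotone and $\psi''\ge\tau^{-2}$ on each of these intervals.

By van der Corput's second-derivative estimate [17, Ch. VIII], the part of $I_\beta$ weighted by $1-\kappa$ is $O(\tau)$. By stationary phase, the part weighted by $\kappa$ is $\kappa(g'(y))\chi(y)\mathrm e(\beta g(y))+o(1)$. The error is uniform for $y$ near $\psi'(\operatorname{supp}\kappa)$, and integration by parts covers all other $y$. Removing the factor $\kappa(g'(y))$ costs at most $\tau$. This proves the first claim.

The phase in $G_\beta$ has a monotone derivative in $\nu$ of modulus at most $1/2+b<1$. Such an exponential sum differs from its integral by $O(1)$ [18, Lemma 4.8]. Hence $G_\beta=I_\beta+O(|\beta|^{-1/2})$. ∎

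**Lemma 3.** *For every $\eta\in(0,1)$, there are a real trigonometric polynomial $F=\sum_{a\in A}c_a\mathrm e(a\cdot z)$ on some $\mathbb T^m$ and a vector $v\in\mathbb R^m$ such that:*

- *$0\notin A$, $|A|\ge4$, and parallel elements of $A$ are equal or opposite;*
- *$-\rho-\eta\le F\le1-\rho+\eta$ and $\|F\|_2^2\ge(1-\eta)\rho(1-\rho)$;*
- *$a\cdot v\ne0$ and $1-\eta\le|c_a|^2/|a\cdot v|^d\le1+\eta$ for every $a\in A$.*

*Proof.* Set $p_0=0$ and
$$
p_j=p_{j-1}+(p_{j-1}+\rho)(1-\rho-p_{j-1})\cos2\pi z_j .
$$
Each $p_j$ has mean zero and takes values in $[-\rho,1-\rho]$, so $\|p_j\|_2^2\le\rho(1-\rho)$. Jensen's inequality gives
$$
\|p_j\|_2^2-\|p_{j-1}\|_2^2\ge\tfrac12\big(\rho(1-\rho)-\|p_{j-1}\|_2^2\big)^2.
$$
Hence $\|p_j\|_2^2\to\rho(1-\rho)$. Fix a large $j\ge2$ and write $p=p_j=\sum_sb_s\mathrm e(s\cdot z)$ with all $b_s\ne0$. The last nonzero coordinate of every frequency $s$ is $\pm1$. Representatives $s_1,\dots,s_L$ of the pairs $\pm s$ are therefore pairwise nonparallel, and $L\ge2$.

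Choose $v_0$ orthogonal to no $s_i$. Choose $w_i^0$ orthogonal to $s_i$ and to no other representative, and put $w_i=w_i^0+\tau\alpha_is_i$. For each $s$, exactly one factor of $\prod_i|s\cdot w_i|$ vanishes at $\tau=0$. We can thus choose the numbers $\alpha_i$ so that, as $\tau\downarrow0$,
$$
\tau^{-1}\prod_i|s\cdot w_i|\longrightarrow|b_s|^2/|s\cdot v_0|^d\qquad\text{for every }s.
$$
Fix a small $\tau$, and choose $\chi$ with $\Lambda^L$ close to $1$. For large $T$, define
$$
F(z,y)=\sum_sb_s\mathrm e(s\cdot z)\prod_{i=1}^LG_{Ts\cdot w_i}(y_i).
$$
This polynomial is real. Each of its frequencies has a coordinate equal to $\pm1$, which gives the first property.

By Lemma 2, as $T\to\infty$, $F$ is uniformly within $o(1)$ of
$$
\prod_i\chi(y_i)\cdot p\Big(z+T\sum_iw_ig(y_i)\Big),\qquad |y_i|\le1/2.
$$
Counting coefficients gives $\|F\|_2^2\to\Lambda^L\|p\|_2^2$. These two facts give the second property.

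Every coefficient of $F$ lying over $s$ has squared modulus $|b_s|^2/(T^L\prod_i|s\cdot w_i|)$. The third property therefore holds with $v=((\tau T^L)^{-1/d}v_0,0)$. ∎

For $\theta=(\theta^1,\dots,\theta^d)\in(\mathbb T^m)^d$ and $a\in\mathbb Z^m$, write $a\cdot\theta=(a\cdot\theta^j)_j\in\mathbb T^d$.

**Lemma 4.** *Let $a_1,\dots,a_r\in\mathbb Z^m$, $r\ge2$, be pairwise linearly independent, and let $w_i>0$ satisfy $2\sum_iw_i^d<1$. For arbitrarily large $B$, there are $\theta_1,\dots,\theta_B$ such that the $2rB$ closed cubes of side $w_iB^{-1/d}$ centered at $\pm a_i\cdot\theta_h$ are pairwise disjoint in $\mathbb T^d$.*

*Proof.* We use Kahn's form of the Frankl–Rödl–Pippenger theorem [16]. It concerns $r$-uniform hypergraphs, with $r$ fixed, whose edges have nonnegative weights summing to at most $1$ at each vertex. If the largest total weight on a pair of distinct vertices tends to zero, then there is a matching of size at least $1-o(1)$ times the total weight.

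**A periodic pattern.** Slice the unit cube into slabs of thickness greater than $2w_i^d$. For a large integer $b$, slab $i$ contains $b$ disjoint cubes of side greater than $w_i(2/b)^{1/d}$. Discretize at a large resolution $L$. This gives an $L$-periodic pattern of disjoint cubic *slots* in $\mathbb Z^d$. Each period contains $b$ slots of type $i$, with odd side $\ell_i$ satisfying
$$
(\ell_i-1)/L>w_i(2/b)^{1/d}.\tag{9}
$$
The centers of each type have density $\mu=b/L^d$.

**Random shifts.** Let $R\to\infty$ through the integers. Divide $\mathcal H=[0,\frac12]\times[0,1]^{d-1}$ into cells of side $1/(2R)$, and divide the cells into bins of side $1/(2LR^2)$. There are $N=(2LR^2)^d/2$ bins. On the bins of each cell, lay the pattern with an independent uniform shift. Let $C_i$ be the set of bins that are centers of type $i$. Then $|C_i|=\mu N$.

For uniform $\theta$, let $X_i$ be whichever of $\pm a_i\cdot\theta$ lies in $\mathcal H$. The $X_i$ are uniform on $\mathcal H$ and pairwise independent. Give an edge $(x_1,\dots,x_r)\in C_1\times\dots\times C_r$ the weight
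$$
N\mu^{1-r}\Pr(X_i\in x_i\text{ for all }i).
$$
The weight on any pair of vertices is at most $\mu^{1-r}/N$. The weight at $x\in C_i$ is
$$
\deg_i(x)=\mu^{1-r}\Pr(X_j\in C_j\text{ for all }j\ne i\mid X_i\in x).
$$
We use this formula to define $\deg_i$ on all bins.

**Near regularity.** Choose a uniform bin $x$, and draw $\theta,\theta'$ independently, each conditioned on $X_i\in x$. The $2(r-1)$ points $X_j(\theta),X_j(\theta')$, $j\ne i$, are uniform and pairwise independent. With probability $1-o(1)$, they lie in different cells and so see independent shifts. Averaged over $x$ and the shifts, the first two moments of $\deg_i(x)$ therefore tend to $1$. We can thus fix shifts with
$$
\sum_i\sum_x|\deg_i(x)-1|=o(N).
$$

The total weight is $\mu N-o(N)$. Reducing the weight at overloaded vertices to $1$ loses $o(N)$. Deleting the $O(N/R)$ centers whose slots leave their cells also loses $o(N)$. Kahn's theorem now gives a matching of size
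$$
B=(1-o(1))\mu N=(1-o(1))(b/2)(2R^2)^d .
$$
Each matched edge is realized by some $\theta_h$. By (9), the required cube around $X_i(\theta_h)$ lies in the interior of its own slot. These cubes and their negatives are pairwise disjoint. ∎

We now prove the proposition. It suffices to do so with $O(\sqrt\eta)$ in place of $\eta$, where the implied constant depends only on $\rho$ and $\Omega$.

**Main waves.** Take $F$ and $v$ from Lemma 3. Rescale $v$ so that the numbers $w_a=|a\cdot v|$ satisfy $\sum_aw_a^d=1-\eta$. Then
$$
|c_a|^2\ge(1-2\eta)\rho(1-\rho)w_a^d\qquad(a\in A).
$$
Apply Lemma 4 to representatives of the pairs $\pm a$. Take $B$ so large that the interior of $\Omega$ contains $B$ disjoint cubes of side $s$, where $Bs^d=(1-\eta)|\Omega|$. Let $u_h$ be their centers. Choose a new $\chi$ with $\Lambda^d\ge1-\eta$. All these data are independent of $H$.

Put $\beta_a=HsB^{-1/d}a\cdot v$ and $y=(k/H-u_h)/s$, and define
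$$
\varphi^{a,h}_k=c_a\prod_{j=1}^d\mathrm e(k_j\,a\cdot\theta_h^j)\,I_{\beta_a}(y_j).
$$
By Lemma 2, uniformly in $k$,
$$
\sum_a\varphi_k^{a,h}=\prod_j\chi(y_j)\cdot F\Big(\sum_jk_j\theta_h^j+HsB^{-1/d}v\sum_jg(y_j)\Big)+o(1).
$$
For each $k$, the main term is nonzero for at most one $h$, and for none if $k\notin H\Omega$. Thus the real array $\sum_{a,h}\varphi^{a,h}$ satisfies (a) up to $o(1)$.

In the integral defining $I_{\beta_a}$, substitute $\omega_j=a\cdot\theta_h^j+B^{-1/d}(a\cdot v)\xi$. This writes $\varphi_k^{a,h}$ as $\int W(\omega)\mathrm e(k\cdot\omega)\,d\omega$ over the cube of side $\Lambda w_aB^{-1/d}$ centered at $a\cdot\theta_h$. These cubes are disjoint, so one function $W$ serves for all $(a,h)$. On each cube, its phase is $O(H)$-Lipschitz and its modulus is the constant
$$
|c_a|\,(H^ds^dB/w_a^d)^{1/2}\ge(1-O(\eta))\sigma H^{d/2}.
$$

**Gaps.** The uncovered part of $\mathbb T^d$ is symmetric and has volume at most $2\eta$. Split its intersection with $\mathcal H$ into finitely many boxes $Q_i$. Fix a closed cube in the interior of $\Omega$, independent of $\eta$, and slice it into parallel slabs $T_i$ with $|T_i|$ proportional to $|Q_i|$.

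Let $\Phi_i$ be a sum of one-variable quadratics whose gradient maps $Q_i$ onto $T_i$. Put $W=\sigma H^{d/2}\mathrm e(-H\Phi_i)$ on $Q_i$, and extend by $W(-\omega)=\overline{W(\omega)}$.

The integral $\int_{Q_i}W(\omega)\mathrm e(k\cdot\omega)\,d\omega$ factors into one-variable integrals. The second-derivative estimate bounds it by $O(\sqrt{|Q_i|/|T_i|})=O(\sqrt\eta)$. If $k/H$ is at least a fixed positive distance from $T_i$, the first-derivative estimate in one factor improves this bound to $o(1)$.

Small fixed neighborhoods of the slabs lie in $\Omega$ and cover no point more than twice. The gaps therefore change each coefficient by $O(\sqrt\eta)+o(1)$, and by $o(1)$ outside $H\Omega$.

**Finite support.** The function $H^{-d/2}W$ is bounded, and it is $O(H)$-Lipschitz on each open box of a fixed finite grid. Let $\Sigma$ consist of the coordinates of the grid hyperplanes.

Let $\hat\varphi$ be the convolution of $W$ with the product Fejér kernel of order $CH$. This multiplies each coefficient by a number in $[0,1]$, which preserves (a), and removes the coefficients with $|k|_\infty>CH$. It also preserves the upper bound on $|W|$.

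The kernel has mass $O(1/(C\tau))$ outside $|\omega|_\infty\le\tau/H$. Choose $\tau<1$ small and then $C$ large. At every point whose coordinates are farther than $1/H$ from $\Sigma$, we obtain $|\hat\varphi-W|\le\eta\sigma H^{d/2}$. This proves (b). ∎

### A.7. Proof of Proposition 4

Let $r$ attain the minimum in (2), and put
$$
\rho=\frac{qS(r+1)}{S(r)+qS(r+1)}.
$$
This choice gives equality in the arithmetic–geometric mean step after (6), so
$$
\frac{[\rho r^d+qS(r+1)]^2}{\rho(1-\rho)r^d}=\gamma_d.\tag{10}
$$
Fix $q<q_1<q_2<q^{1/c_0}$, and then fix $\eta>0$ small relative to $q_1-q$. Write $S_1$ for $S$ with $q_1$ in place of $q$.

**The noise law.** Define $E(k)=q_1+(1-q_1)\rho$ for $\|k\|\le rH$, and
$$
E(k)=q_1^j\quad\text{for }(r+j-1)H<\|k\|\le(r+j)H,\quad j\ge1.
$$
Let $E_t$ be its restriction to $\|k\|\le t$. Take $\varphi$ from Proposition 3 with $\Omega=r\mathcal B$.

Put $\tau=1/\log H$. Let $\xi_k$ be independent $N(0,\tau^2)$ variables for $|k|_\infty\le H$, and zero elsewhere. With probability tending to one,
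$$
\max_k|\xi_k|=o(1),\qquad\sup_\omega|\hat\xi(\omega)|=O(\tau H^{d/2}\sqrt{\log H})=o(H^{d/2}).\tag{11}
$$
The second estimate is the Salem–Zygmund bound [19, Ch. 6]. The noise law will be the normalization of
$$
f=E_t+(1-q_1)\varphi+\xi .
$$
Since $t/H\to\infty$, this function is supported in $\|k\|\le t$.

**Privacy and mass.** Any function that takes values in $[q_1,1]$ on the central ball and equals $E$ outside it is $q_1$-regular. By Proposition 3(a) and (11), the function $E+(1-q_1)\varphi+\xi$ is within a factor $1\pm(O(\eta)+o(1))$ of such a function. Here we use that $E$ is bounded below on $|k|_\infty\le CH$ by a positive constant independent of $H$.

That function is therefore positive and $q$-regular. Its relative mass outside radius $t$ is $O(q_2^{t/H})$. By (4) and (A), the channel has defect at most $\delta/2$ for large $H$.

Since $\hat\varphi(0)$ and $\hat\xi(0)$ are $O(H^{d/2})$, counting lattice points gives
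$$
\sum_kf(k)=(1+o(1))\,D(1-q_1)\big[\rho r^d+q_1S_1(r+1)\big].\tag{12}
$$

**Good frequencies.** Call $\omega\in\mathcal G$ *bad* if one of its coordinates is within $1/H$ of $\Sigma$, or if $|\hat E_t(\omega)|>\eta H^{d/2}$. At every other frequency, Proposition 3(b) and (11) give
$$
|\hat f(\omega)|^2\ge(1-O(\eta))(1-q_1)^2\rho(1-\rho)r^dD.\tag{13}
$$

The bad set does not depend on $\xi$. We claim that it has relative size $O(H^{-1/3})$. The condition involving $\Sigma$ accounts for a fraction $O(1/H)$.

For the other condition, write $E_t$ as a sum of indicators of balls of radius $\min\{(r+j)H,t\}$, with coefficients at most $q_1^j$. Each coordinate difference of $E_t$ then has $\ell_1$ norm $O(H^{d-1})$. Its periodization modulo $K$ is bounded, so the periodization has squared $\ell_2$ norm $O(H^{d-1})$. Write $|\omega|$ for the sup-norm distance to zero in $\mathbb T^d$. Parseval's identity gives
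$$
K^{-d}\sum_{\omega\in\mathcal G}|\omega|^2|\hat E_t(\omega)|^2=O(H^{d-1}).
$$
The frequencies with $|\omega|\le H^{-1/3}$ form a fraction $O(H^{-1/3})$. Markov's inequality gives the same bound for the remaining frequencies with $|\hat E_t|>\eta H^{d/2}$. This proves the claim.

**Bad frequencies.** At each of the at most $2^d$ grid points with $2\omega=0$, the variable $\hat\xi(\omega)$ is a real Gaussian with standard deviation of order $\tau H^{d/2}$. With probability $1-O(\tau)$, all these points have $|\hat f|\ge\tau^2H^{d/2}$. They then contribute $o(H^{-d})$ to $K^{-d}\sum|\hat f|^{-2}$.

If $2\omega\ne0$, the real and imaginary parts of $\hat\xi(\omega)$ are independent. Their variances are
$$
\tfrac12\tau^2\Big((2H+1)^d\pm\sum_{|k|_\infty\le H}\mathrm e(2k\cdot\omega)\Big).
$$
The last sum is a product of Dirichlet kernels. Its modulus is at most $(2H+1)^d(1-c\min\{1,H|2\omega|\}^2)$ for some $c>0$. Thus $\hat f(\omega)$ has a density on $\mathbb C$ bounded by
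$$
\varrho(\omega)=\frac{O(1)}{\tau^2H^d\min\{1,H|2\omega|\}}\le K .
$$
A union bound shows that, with probability tending to one, $|\hat f(\omega)|\ge K^{-d-1}$ at all these points. Integration in polar coordinates, split at modulus $K^d$, gives
$$
\mathbb E\big[\,|\hat f(\omega)|^{-2};\ |\hat f(\omega)|\ge K^{-d-1}\big]\le O(\varrho(\omega)\log K)+K^{-2d}.
$$

There are $O(j^{d-1})$ grid points with $|2\omega|=j/K$. Hence $K^{-d}\sum_{2\omega\ne0}(H|2\omega|)^{-1}=O(H^{-1}\log K)$. Summing the truncated expectations over the bad frequencies with $2\omega\ne0$ and dividing by $K^d$, we get at most
$$
O\Big(\frac{\log K}{\tau^2H^d}\Big(H^{-1/3}+\frac{\log K}H\Big)\Big)+K^{-2d}=o(H^{-d}),
$$
because $\log K\le H^{1/4}$. By Markov's inequality, some realization of $\xi$ satisfies both (11) and
$$
K^{-d}\sum_{\omega\text{ bad}}|\hat f(\omega)|^{-2}=o(H^{-d}).\tag{14}
$$

**The risk.** Fix that realization. The eigenvalues are $\hat f(\omega)/\sum_kf(k)$, so (12)–(14) give
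$$
\limsup\frac{c(P)}D\le(1+O(\eta))\frac{[\rho r^d+q_1S_1(r+1)]^2}{\rho(1-\rho)r^d}.
$$
Let $\eta\to0$ and then $q_1\downarrow q$. By (10), the right side tends to $\gamma_d$, and a diagonal choice of these parameters completes the proof. ∎
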